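# Convex Relaxation for Optimal Power Flow Problem: Star-Equivalent Networks and Sharp Overload Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the semidefinite programming (SDP) relaxation of the optimal power flow (OPF) problem, with line capacities modeled by voltage differences. Madani, Sojoudi and Lavaei proved that this relaxation is exact for weakly-cyclic networks with cycles of size 3, provided certain power limits are absent. We improve their theorem in three ways. First, we extend it to star-equivalent networks, whose blocks are complete graphs of any size with admittances of product form. The same lower power limits are still assumed absent, but reactive upper limits are now allowed in the lossy case. Second, we prove a converse for lossless networks: any network outside this class has a non-convex injection region for some line limits. Third, we consider lossless networks of arbitrary topology. If the relaxed angle differences add up to at most π around every cycle, then the active injections and voltage magnitudes of a relaxed solution are realized by an actual voltage vector, with a line overload of second order in the angles. The worst-case overload is found in closed form as a function of the cycle size, and it vanishes for cycles of size 3.**

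## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network within its bus and line limits. Power is quadratic in the bus voltages, which makes the problem non-convex. The paper [2] studies a relaxation based on semidefinite programming (SDP), which solves OPF globally whenever it has a rank-1 solution. The papers [3]–[5] prove that this happens for acyclic networks if suitable lower limits on power are absent, while [6] shows that the relaxation can fail on a three-bus cycle. For mesh networks, exactness is known for purely resistive networks and for networks with enough phase shifters, again under assumptions on the limits; see the surveys [7], [8]. The paper [9] bounds the rank of a solution in terms of the treewidth.

The closest work is that of Madani, Sojoudi and Lavaei [1]. They model each line capacity as a bound on the voltage difference, and consider weakly-cyclic networks with cycles of size 3. Their Theorem 2 gives exactness in two cases:

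- lossless networks with no reactive lower limits;
- lossy networks with no active lower limits and no reactive limits of either kind.

This leaves open how far exactness extends, and what the relaxation delivers beyond that point.

In this work, we first prove exactness for *star-equivalent* networks, which include the networks of [1] and may have arbitrarily large treewidth. An active lower limit must be absent only at a bus touching a line with resistance, and a reactive lower limit only at a bus touching a line with reactance. All upper limits are arbitrary, so the result is stronger than [1, Theorem 2] even for one lossy triangle. We then show that, among lossless networks, only the star-equivalent ones admit such a guarantee.

For other topologies, we convert a relaxed solution into a voltage vector, assuming that its angles add up to at most π around every cycle. In the lossless case, the conversion preserves the voltage magnitudes, the active injections and the cost. If cycles have at most $r+1$ buses and the relaxed angles are at most $\delta\le\pi/(r+1)$, then the actual angles are at most

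$$\delta+\frac{r^2-1}{2r}\cot\Big(\frac{\pi}{r}\Big)\,\delta^2+O(\delta^3)$$

for fixed $r$. We find the exact function behind this expansion and prove that it is best possible. It depends neither on the number of buses nor on the susceptances.

Some related questions have been studied elsewhere. The paper [10] proves convexity of the stable region of the Kuramoto model on a uniform complete graph, which corresponds to a lossless network with fixed voltage magnitudes and no line or reactive limits. The paper [11] measures numerically the violations caused by running a power flow from relaxed set points. The papers [12], [13] estimate actual angles from the DC approximation rather than from an SDP solution.

*Notations:* The symbol i is the imaginary unit, and $*$ denotes the conjugate transpose. The argument of a complex number $z$ is $\measuredangle z$. We write $\mathbf W\succeq0$ if $\mathbf W$ is Hermitian and positive semidefinite. Inequalities between real vectors are entrywise, and $\theta_{lm}$ stands for $\theta_l-\theta_m$.

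*Definitions:* Paths and cycles are simple. A *block* of a graph is a bridge or a maximal 2-connected subgraph. A graph is *weakly cyclic* if no edge lies on two cycles.

## II. Optimal Power Flow

Let the network be a connected simple graph with buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$, and let $\mathcal N(k)$ be the set of neighbors of bus $k$. As in [1], each line has an admittance

$$y_{lm}=y_{ml}=g_{lm}-\mathrm i\,b_{lm}\ne0,\qquad g_{lm},\,b_{lm}\ge0.$$

The network is *lossless* if every $g_{lm}$ is zero. Sums over $\mathcal L$ count each line once.

### A. Convex relaxation for optimal power flow

For a Hermitian matrix $\mathbf W$, define

$$S_k(\mathbf W)=P_k(\mathbf W)+\mathrm i\,Q_k(\mathbf W)=\sum_{l\in\mathcal N(k)}(W_{kk}-W_{kl})\,y_{kl}^*,$$

$$D_{lm}(\mathbf W)=W_{ll}+W_{mm}-2\,\mathrm{Re}\{W_{lm}\}.$$

For a voltage vector $\mathbf V$, the number $S_k(\mathbf{VV}^*)$ is the net injection at bus $k$, and $D_{lm}(\mathbf{VV}^*)=|V_l-V_m|^2$. We absorb the loads into the limits and the costs. The *SDP relaxation* minimizes $\sum_kf_k(P_k(\mathbf W))$ over $\mathbf W\succeq0$ subject to

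$$P_k^{\min}\le P_k(\mathbf W)\le P_k^{\max},\tag{1a}$$
$$Q_k^{\min}\le Q_k(\mathbf W)\le Q_k^{\max},\tag{1b}$$
$$(V_k^{\min})^2\le W_{kk}\le(V_k^{\max})^2,\tag{1c}$$
$$D_{lm}(\mathbf W)\le(\Delta V_{lm}^{\max})^2,\tag{1d}$$

for all buses and lines. Each $f_k:\mathbb R\to\mathbb R$ is convex and nondecreasing, $0<V_k^{\min}\le V_k^{\max}<\infty$, and $\Delta V_{lm}^{\max}>0$. Power and line limits may be infinite.

OPF is the same problem restricted to $\mathbf W=\mathbf{VV}^*$. The relaxation is *exact* if it has a rank-1 optimal solution whenever it is feasible.

### B. Star-equivalent networks

**Definition 1.** *A network is star-equivalent if every block $\mathcal B$ is a complete graph and admits complex numbers $w_l$, $l\in\mathcal B$, such that*

$$y_{lm}=w_lw_m\quad\text{for all distinct } l,m\in\mathcal B.\tag{2}$$

*The numbers $w_l$ may depend on the block.*

The name comes from the star-mesh transformation, a special case of Kron reduction [14]. Eliminating the center of a star with arm admittances $Y_l$ gives the admittances $Y_lY_m/\sum_jY_j$, which have the form (2).

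A single line always satisfies (2). So does every triangle: take $w_1^2=y_{12}y_{13}/y_{23}$, $w_2=y_{12}/w_1$ and $w_3=y_{13}/w_1$. Hence, weakly-cyclic networks with cycles of size 3 are star-equivalent. For blocks with four or more buses, (2) is a genuine restriction on the admittances.

Let $\mathcal K_k\subseteq\mathbb C$ be the set of nonnegative combinations of the numbers $y_{kl}^*$, $l\in\mathcal N(k)$.

**Theorem 1.** *The following statements hold for a star-equivalent network.*

*a) For every $\mathbf W\succeq0$ with positive diagonal, there is a vector $\mathbf V\in\mathbb C^n$ such that, for all buses and lines,*

$$|V_k|^2=W_{kk},\qquad|V_l-V_m|^2\le D_{lm}(\mathbf W),\qquad S_k(\mathbf W)-S_k(\mathbf{VV}^*)\in\mathcal K_k.\tag{3}$$

*b) The SDP relaxation is exact, provided $P_k^{\min}=-\infty$ at every bus incident to a line with $g_{kl}>0$, and $Q_k^{\min}=-\infty$ at every bus incident to a line with $b_{kl}>0$.*

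*Proof:* Part (a) is proved in the Appendix. For Part (b), apply Part (a) to an optimal $\mathbf W$. The matrix $\mathbf{VV}^*$ satisfies (1c) and (1d). Elements of $\mathcal K_k$ have nonnegative real and imaginary parts, so neither $P_k$ nor $Q_k$ increases. Moreover, $P_k$ is unchanged if all lines at $k$ have $g_{kl}=0$, and $Q_k$ is unchanged if they all have $b_{kl}=0$. Thus $\mathbf{VV}^*$ is feasible and costs no more than $\mathbf W$. □

Both parts of [1, Theorem 2] are special cases of Part (b). In particular, the assumption $Q_k^{\max}=+\infty$ made there for lossy networks is unnecessary.

## III. Injection Region

The objective of this section is to show that Theorem 1 covers every lossless network for which such a theorem can hold.

**Definition 2.** *The injection region $\mathcal P$ is the set of vectors $(P_k(\mathbf{VV}^*))_{k\in\mathcal N}$ for which $\mathbf{VV}^*$ satisfies (1c) and (1d). The convexified region $\mathcal P_c$ is obtained by allowing any $\mathbf W\succeq0$ in place of $\mathbf{VV}^*$.*

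**Theorem 2.** *For a lossless network, the following statements are equivalent.*

*a) The network is star-equivalent.*

*b) The SDP relaxation is exact for all costs and all limits such that $Q_k^{\min}=-\infty$ for every $k\in\mathcal N$.*

*c) The region $\mathcal P$ is convex for all voltage and line limits.*

*If these statements fail, then some line $(s,t)$ has the following property. With all voltage magnitudes fixed at 1 and any given limits on the other lines, $\mathcal P$ is non-convex for all sufficiently small $\Delta V_{st}^{\max}$.*

*Proof:* Theorem 1 shows that (a) implies (b). Assume (b), and fix the active injections at a point of $\mathcal P_c$, with no reactive limits. Exactness places this point in $\mathcal P$. Hence $\mathcal P=\mathcal P_c$, which gives (c).

It remains to prove (a) assuming that no line has the last property in the theorem. This assumption holds under (c).

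*Step 1: a linear relation among the injections.* Fix a line $(s,t)$. For unit magnitudes and some limits on the other lines, $\mathcal P$ is convex along a sequence $\Delta V_{st}^{\max}\downarrow0$. By compactness, the intersection $\mathcal P_0$ of these convex sets is the injection region under the constraint $V_s=V_t$. Its points have the coordinates

$$P_k=\sum_{l\in\mathcal N(k)}b_{kl}\sin\theta_{kl},\qquad\theta_s=\theta_t=0,$$

and every sufficiently small such $\theta$ is allowed.

The set $\mathcal P_0$ is a smooth image of a subset of $\mathbb R^{n-2}$. It therefore has measure zero in the $(n-1)$-dimensional space $\sum_kP_k=0$. Being convex and containing the origin, it lies in a proper subspace of that space. Hence there is a nonconstant $\nu\in\mathbb R^n$ such that

$$\sum_{(l,m)\in\mathcal L}b_{lm}(\nu_l-\nu_m)\sin\theta_{lm}=0\tag{4}$$

for all small $\theta$ with $\theta_s=\theta_t=0$.

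*Step 2: the structure of $\nu$.* Differentiating (4) at the origin gives

$$\sum_{l\in\mathcal N(k)}b_{kl}(\nu_k-\nu_l)=0,\qquad k\ne s,t.\tag{5}$$

If $\nu_s=\nu_t$, the maximum principle would make $\nu$ constant. We may thus normalize $\nu_s=1$ and $\nu_t=0$.

For a line $(l,m)$ disjoint from $\{s,t\}$, the mixed derivative of (4) in $\theta_l$ and $\theta_m$ is $b_{lm}(\nu_l-\nu_m)\sin\theta_{lm}$. It vanishes identically, so $\nu_l=\nu_m$. Consequently, $\nu$ equals a constant $c$ on each component $\mathcal C$ of the graph with $s$ and $t$ deleted. Setting $b_{lm}=0$ for nonadjacent buses, (5) becomes

$$b_{ks}(1-c)=b_{kt}\,c,\qquad k\in\mathcal C.\tag{6}$$

*Step 3: the blocks.* Let $\mathcal B$ be the block containing $(s,t)$, and suppose that $\mathcal C$ meets $\mathcal B$. By 2-connectivity, $\mathcal C$ contains a neighbor of $s$ and a neighbor of $t$. Thus (6) forces $0<c<1$. It follows that any other bus of $\mathcal B$ is adjacent to $s$ if and only if it is adjacent to $t$. Since this holds for every line of the connected graph $\mathcal B$, the block is complete.

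The buses of $\mathcal B\setminus\{s,t\}$ now lie in a single component. By (6), the ratio $b_{ks}/b_{kt}$ is the same for all of them.

Suppose that $\mathcal B$ has at least four buses, labeled $1,2,\dots$. Choose $w_1,w_2,w_3>0$ with $b_{lm}=w_lw_m$ on the first three buses, and put $w_l=b_{1l}/w_1$ for $l\ge4$. The ratio property for the line $(1,2)$ gives $b_{l2}=w_lw_2$ for $l\ge3$. For distinct $l,m\ge3$, the same property for the line $(1,m)$ gives

$$b_{lm}=b_{l1}\,b_{2m}/b_{21}=w_lw_m.$$

Multiplying each $w_l$ by $e^{-\mathrm i\pi/4}$ yields (2). Smaller blocks satisfy (2) automatically. □

The obstruction lies in $\mathcal P$ itself, so no other convex relaxation can describe this region exactly. Theorem 2 has two further consequences:

- The topologies of [1] are the only ones for which statement (b) holds for all susceptances. Indeed, on a larger complete block, (2) requires $b_{12}b_{34}=b_{13}b_{24}$.
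- Every lossless four-bus ring has a non-convex injection region when a suitable line is tight enough. Rings of this size are not covered by [1, Theorem 4].

## IV. Recovery of Voltages for General Networks

Outside the star-equivalent class, a relaxed solution may not be realizable within the line limits. This section determines how much extra capacity is needed.

### A. Relaxed angles

Let $\mathbf W\succeq0$ have a positive diagonal, and put $v_k=\sqrt{W_{kk}}$. For any two buses, define

$$\alpha_{lm}=\arccos\frac{\mathrm{Re}\{W_{lm}\}}{v_lv_m},\qquad\phi_{lm}=\arcsin\frac{\mathrm{Im}\{W_{lm}\}}{v_lv_m}.$$

Since $|W_{lm}|\le v_lv_m$, we have $|\phi_{lm}|\le\alpha_{lm}$. The angle $\phi_{lm}$ determines the active flow over a lossless line. The *relaxed angle* $\alpha_{lm}$ is the one controlled by (1d), because

$$D_{lm}(\mathbf W)=(v_l-v_m)^2+4v_lv_m\sin^2(\alpha_{lm}/2).\tag{7}$$

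The *length* of a path or cycle is the sum of its relaxed angles.

**Definition 3.** *For an integer $r\ge2$, let*

$$\Gamma_r(\alpha,\delta)=r\arcsin\Big(\sin\frac\alpha r+\cot\frac\pi r\,\Big(\cos\frac\alpha r-\cos\delta\Big)\Big).\tag{8}$$

An equivalent form is

$$\cos\frac\pi r\cos\delta+\sin\frac\pi r\sin\frac{\Gamma_r(\alpha,\delta)}r=\cos\frac{\pi-\alpha}r.\tag{9}$$

Consider the range $0\le\alpha\le\delta\le\pi/(r+1)$. By (9), the argument of the arcsine in (8) is nondecreasing in $\alpha$ and $\delta$. At $\alpha=\delta=\pi/(r+1)$, it equals $\cos\delta\tan\frac{\pi}{2r}\le\sin\frac{\pi}{2r}$. Hence $\Gamma_r$ is well defined in this range, and $\alpha\le\Gamma_r\le\pi/2$. The mean value theorem then gives

$$\Gamma_r(\alpha,\delta)-\alpha\le C_r\delta^2,\qquad C_r=\frac{r\cot(\pi/r)}{2\cos(\pi/2r)}.\tag{10}$$

Note that $\Gamma_2(\alpha,\delta)=\alpha$.

**Lemma 1.** *Let $k_0,\dots,k_r$ be a sequence of buses, with repetitions allowed. Let $\alpha_j$ and $\phi_j$ be the angles of the pair $(k_{j-1},k_j)$. Put $\alpha=\alpha_{k_0k_r}$, $L=\sum_j\alpha_j$ and $\Phi=\sum_j\phi_j$.*

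*a) If $L\le\pi$, then $\Phi\le\alpha+(L^2-\alpha^2)/(2\pi)$.*

*b) If $r\ge2$, and $\alpha$ and all $\alpha_j$ are at most $\delta\le\pi/(r+1)$, then $\Phi\le\Gamma_r(\alpha,\delta)$.*

*Proof:* See the Appendix. □

### B. Overload bounds

The next proof combines Lemma 1 with two standard ideas. Lossless power flows can be obtained by convex minimization [15], [16], and two flows with equal injections can be compared along a path [17].

**Theorem 3.** *Assume that $b_{lm}>0$ for every line. Let $\mathbf W\succeq0$ have a positive diagonal, and suppose that every cycle has length at most $\pi$. Then there is a vector $\theta\in\mathbb R^n$, with $|\theta_{lm}|\le\pi/2$ on all lines, such that*

$$\sum_{l\in\mathcal N(k)}b_{kl}v_kv_l\,(\sin\theta_{kl}-\sin\phi_{kl})=0,\qquad k\in\mathcal N,\tag{11}$$

*and the following bounds hold on every line $(l,m)$.*

*a) If $L_{lm}$ is the greatest length of a path from $l$ to $m$, then*

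$$|\theta_{lm}|\le\alpha_{lm}+\frac{L_{lm}^2-\alpha_{lm}^2}{2\pi}.$$

*b) If cycles have at most $r+1$ buses, where $r\ge2$, and all lines have relaxed angles at most $\delta\le\pi/(r+1)$, then*

$$|\theta_{lm}|\le\Gamma_r(\alpha_{lm},\delta).$$

*Proof:* Let $\sigma$ equal the sine on $[-\pi/2,\pi/2]$, and extend it continuously to $\mathbb R$ with slope 1. This function is odd and strictly increasing. The convex function

$$\sum_{(l,m)\in\mathcal L}b_{lm}v_lv_m\int_0^{\theta_{lm}}\big(\sigma(x)-\sin\phi_{lm}\big)\,dx\tag{12}$$

is invariant under a common shift of the angles and is coercive once $\theta_1=0$ is fixed. Let $\theta$ be a minimizer. Stationarity says that

$$J_{lm}=b_{lm}v_lv_m\big(\sigma(\theta_{lm})-\sin\phi_{lm}\big)=-J_{ml}$$

is a circulation. Observe that $J_{lm}$ has the sign of $\theta_{lm}-\phi_{lm}$.

Fix an oriented line $(l,m)$. If $J_{lm}\le0$, then $\theta_{lm}\le\phi_{lm}\le\min\{\alpha_{lm},\pi/2\}$, which is at most each of the claimed bounds.

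If $J_{lm}>0$, the line lies on a directed cycle along which $J$ is positive. Reversing the rest of this cycle gives a path from $l$ to $m$ along which $J$ is negative. Summing over this path yields $\theta_{lm}<\Phi$, where $\Phi$ is the sum of its angles $\phi$. The path has length at most $\min\{L_{lm},\pi-\alpha_{lm}\}$. Lemma 1(a) therefore gives the bound in Part (a), as well as

$$\theta_{lm}\le\alpha_{lm}+\frac{(\pi-\alpha_{lm})^2-\alpha_{lm}^2}{2\pi}=\frac\pi2.$$

In Part (b), the path has at most $r$ lines. Repeat its last bus until there are $r$ steps, and apply Lemma 1(b).

Exchanging $l$ and $m$ gives the bounds on $|\theta_{lm}|$. Finally, $\sigma(\theta_{lm})=\sin\theta_{lm}$ on every line, so stationarity is exactly (11). □

Put $V_k=v_ke^{\mathrm i\theta_k}$ and $E_{kl}=D_{kl}(\mathbf{VV}^*)-D_{kl}(\mathbf W)$. Equation (11) and the definition of $S_k$ give

$$P_k(\mathbf{VV}^*)-P_k(\mathbf W)=\frac12\sum_{l\in\mathcal N(k)}g_{kl}E_{kl}.\tag{13}$$

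For a lossless network, the right side is zero, and

$$Q_k(\mathbf{VV}^*)-Q_k(\mathbf W)=\frac12\sum_{l\in\mathcal N(k)}b_{kl}E_{kl}.\tag{14}$$

This leads to a guarantee whose hypotheses involve only the network data.

**Corollary 1.** *Consider a lossless network whose cycles have at most $r+1$ buses, where $r\ge2$, and let $Q_k^{\min}=-\infty$ for all $k$. Suppose that, for some $\delta\le\pi/(r+1)$,*

$$\Delta V_{lm}^{\max}\le2\sqrt{V_l^{\min}V_m^{\min}}\,\sin(\delta/2),\qquad(l,m)\in\mathcal L.$$

*Put $\epsilon_{lm}=C_r\delta^2\sqrt{V_l^{\max}V_m^{\max}}$. Every optimal solution of the SDP relaxation yields a voltage vector $\mathbf V$ of the same cost that satisfies (1a), (1c) and*

$$|V_l-V_m|\le\Delta V_{lm}^{\max}+\epsilon_{lm},$$

$$Q_k(\mathbf{VV}^*)\le Q_k^{\max}+\sum_{l\in\mathcal N(k)}b_{kl}\,\epsilon_{kl}\Big(\Delta V_{kl}^{\max}+\frac{\epsilon_{kl}}2\Big).$$

*Proof:* By (7), all lines have $\alpha_{lm}\le\delta$, so Theorem 3(b) applies. The square root of the right side of (7) is increasing in the angle, with Lipschitz constant $\sqrt{v_lv_m}$. Thus (10) gives $|V_l-V_m|\le\sqrt{D_{lm}(\mathbf W)}+\epsilon_{lm}$. The remaining claims follow from (13) and (14). □

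The recovered point costs no more than the global optimum of OPF. For fixed $r$, its line violations are of order $\delta^2$ and its reactive violations are of order $\delta^3$. Both vanish for $r=2$. If the limits are first reduced by the stated amounts and the relaxation remains feasible, the recovered point is feasible for the original OPF.

For lossy networks with all $b_{lm}>0$, the same line bound holds. In that case, (13) bounds the increase of each active injection by a term of order $\delta^3$.

## V. Worst-Case Examples

Consider the lossless ring with buses $0,\dots,r$. The lines $(j-1,j)$ have susceptance 1, and the line $(0,r)$ has susceptance $\varepsilon>0$.

**Theorem 4.** *Let $r\ge2$, $\delta>0$, $0\le\alpha\le r\delta$ and $\alpha+r\delta\le\pi$. There is a matrix $\mathbf W\succeq0$, independent of $\varepsilon$, with unit diagonal, $\alpha_{j-1,j}=\delta$ and $\alpha_{0r}=\alpha$, that has the following property. If $\mathbf V^\varepsilon$ has unit magnitudes, the same active injections as $\mathbf W$, and phase differences at most $\pi/2$ across the lines, then*

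$$V_0^\varepsilon(V_r^\varepsilon)^*\to e^{\mathrm i\Gamma_r(\alpha,\delta)}\quad\text{as }\varepsilon\to0.$$

*Proof:* Put $\beta=\alpha/r$ and $\beta'=(2\pi-\alpha)/r$, so that $\beta\le\delta\le\beta'\le\pi$. Choose $t\in[0,1]$ with $(1-t)\cos\beta+t\cos\beta'=\cos\delta$. Define

$$\mathbf W=(1-t)\,xx^*+t\,zz^*,\qquad x_j=e^{-\mathrm ij\beta},\quad z_j=e^{-\mathrm ij\beta'}.$$

Then $\mathrm{Re}\{W_{j-1,j}\}=\cos\delta$ and $\mathrm{Re}\{W_{0r}\}=\cos\alpha$. Both $\beta$ and $\beta'$ are at distance $(\pi-\alpha)/r$ from $\pi/r$. Hence

$$\mathrm{Re}\{e^{-\mathrm i\pi/r}W_{j-1,j}\}=\cos\frac{\pi-\alpha}r.$$

Comparing with (9), we see that $\Gamma_r(\alpha,\delta)$ is defined and that $\mathrm{Im}\{W_{j-1,j}\}=\sin(\Gamma_r/r)$.

The active flows of $\mathbf V^\varepsilon$ and $\mathbf W$ differ by a loop flow. Its size is at most $2\varepsilon$, as seen on the line $(0,r)$. Thus the phase difference across each of the other $r$ lines tends to $\Gamma_r/r$. Adding these differences proves the claim. □

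Theorem 4 shows that Part (b) of Theorem 3 is sharp for every $r\ge2$ and all $\alpha\le\delta\le\pi/(r+1)$. Part (a) is sharp as well, since for $\alpha\le L\le\pi-\alpha$,

$$\lim_{r\to\infty}\Gamma_r(\alpha,L/r)=\alpha+\frac{L^2-\alpha^2}{2\pi}.$$

Table I lists some values of (8).

| Largest cycle size $r+1$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\delta=5^\circ$ | 5.0° | 5.3° | 5.8° | 6.4° |
| $\delta=10^\circ$ | 10.0° | 11.3° | 13.3° | 15.8° |

TABLE I: The worst-case angle $\Gamma_r(\delta,\delta)$ when all relaxed angles are at most $\delta$.

The voltage-difference model matters here, as it does in [1]. Let $\delta\le\min\{\pi/6,\pi/2r\}$, and replace (1d) on the ring by the limit $b_{lm}\sin\delta$ on each active flow. Consider the Hermitian tridiagonal matrix with unit diagonal and superdiagonal entries $\mathrm i\sin\delta$. It meets these limits and is positive semidefinite by diagonal dominance. The loop-flow argument above now gives the limiting angle $r\delta$ across the line $(0,r)$. The overload factor is therefore $r$, however small $\delta$ is. Under (1d), this factor tends to 1 as $\delta\to0$.

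## VI. Conclusions

With voltage-difference line limits, the SDP relaxation of OPF is exact for star-equivalent networks under arbitrary upper power limits, provided the lower limits specified in Theorem 1 are absent. Among lossless networks, this class cannot be enlarged. For any other lossless network, a relaxed solution whose angles add up to at most π around every cycle can be realized with a second-order overload, whose worst case has been determined. The converse has been proved only for lossless networks, and the classification of lossy networks is not addressed here.

## References

[1] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Transactions on Power Systems*, vol. 30, no. 1, pp. 199–211, 2015.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, no. 1, pp. 92–107, 2012.

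[3] S. Sojoudi and J. Lavaei, "Physics of power networks makes hard optimization problems easy to solve," *IEEE Power & Energy Society General Meeting*, 2012.

[4] B. Zhang and D. Tse, "Geometry of injection regions of power networks," arXiv:1107.1467.

[5] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," arXiv:1203.5599.

[6] B. Lesieutre, D. Molzahn, A. Borden, and C. L. DeMarco, "Examining the limits of the application of semidefinite programming to power flow problems," *49th Annual Allerton Conference*, 2011.

[7] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," arXiv:1405.0814.

[8] G. Riccardi, A. M. Bernardelli, and S. Gualandi, "Theoretical perspectives on Jabr-type convex relaxations for AC optimal power flow," arXiv:2604.00664.

[9] R. Madani, M. Ashraphijuo, and J. Lavaei, "Promises of conic relaxation for contingency-constrained optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 31, no. 2, 2016.

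[10] J. C. Bronski, L. DeVille, and M. J. Park, "Fully synchronous solutions and the synchronization phase transition for the finite-N Kuramoto model," *Chaos*, vol. 22, 2012.

[11] A. Venzke, S. Chatzivasileiadis, and D. K. Molzahn, "Inexact convex relaxations for AC optimal power flow: Towards AC feasibility," arXiv:1902.04815.

[12] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," arXiv:1208.0045.

[13] I. Bačić, C. Hartmann, P. C. Böttcher, D. Gross, A. Benigni, and D. Witthaut, "Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids," arXiv:2610.24595.

[14] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Transactions on Circuits and Systems I*, vol. 60, no. 1, 2013.

[15] K. Dvijotham, S. Low, and M. Chertkov, "Convexity of energy-like functions: Theoretical results and applications to power system operations," arXiv:1501.04052.

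[16] C. Hartmann, P. C. Böttcher, D. Gross, and D. Witthaut, "Synchronized states of power grids and oscillator networks by convex optimization," arXiv:2403.09185.

[17] M. Vuffray, S. Misra, and M. Chertkov, "Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows," *IEEE Conference on Decision and Control*, 2015.

## Appendix

As in [1], [2], [4], a rank-1 solution is obtained by bounding the nullity of a dual matrix. The use of the Perron–Frobenius theorem for this purpose goes back to [2]. We need it in the following form: if a real symmetric matrix has negative off-diagonal entries, then its least eigenvalue is simple and has a positive eigenvector. The new ingredient is the next lemma.

**Lemma 2.** *Let $\mathbf R$ be a real symmetric $n\times n$ matrix with negative off-diagonal entries, where $n\ge2$. Let $p,q\in\mathbb C^n$ satisfy $q_l\ne0$ for all $l$ and $\mathrm{Re}\{p_lq_m^*\}\ge0$ for $l\ne m$. If $n\ge3$, assume also that $\mathrm{Re}\{q_lq_m^*\}\ge0$ for all $l,m$. If*

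$$\mathbf A=\mathbf R-pq^*-qp^*\succeq0,$$

*then $\dim\ker\mathbf A\le1$.*

*Proof:* The off-diagonal entries of $\mathrm{Re}\{\mathbf A\}$ are negative. This settles the case $n=2$. Let $n\ge3$, and suppose that $\dim\ker\mathbf A\ge2$.

*Step 1: phases.* The phases of the $q_l$ are pairwise within $\pi/2$. After multiplying $p$ and $q$ by a common unit number and reordering the indices, the phases $\kappa_l=\measuredangle q_l$ satisfy

$$\pi/2\ge\kappa_1\ge\dots\ge\kappa_n=0.$$

Put $\eta=\kappa_1-\kappa_2\in[0,\pi/2]$. Each nonzero $p_l$ is within $\pi/2$ in phase of every $q_m$ with $m\ne l$. Hence all $p_l$ lie in the sector of phases $[\kappa_2-\pi/2,\ \kappa_{n-1}+\pi/2]$. This sector is convex because $\kappa_{n-1}\le\kappa_2$. For $l\ge2$, its lower end can be raised to $\kappa_1-\pi/2$.

For a nonzero vector $u\ge0$, define $\zeta(u)=(u^Tp)^*(u^Tq)$. Where $\zeta(u)\ne0$, it has the continuous argument

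$$\omega(u)=\measuredangle(u^Tq)-\measuredangle(u^Tp),$$

with the first phase taken in $[0,\kappa_1]$ and the second in the above sector. These ranges give

$$-\pi\le\omega(u)\le\pi/2+\eta,\tag{15a}$$
$$\omega(u)\le\pi/2-\eta\quad\text{if }u_1=0,\tag{15b}$$
$$\omega(u)<\pi/2+\eta\quad\text{if }u>0\text{ and }\eta>0.\tag{15c}$$

Moreover,

$$2\,\mathrm{Re}\{\zeta(u)\}=u^T\mathbf Ru-u^T\mathbf Au.\tag{16}$$

Here $u^T\mathbf Au\ge0$. By the Perron–Frobenius theorem applied to $\mathrm{Re}\{\mathbf A\}\succeq0$, this inequality is strict if $u$ has a zero entry.

*Step 2: $\mathbf R$ has a negative eigenvalue.* Let $\lambda$ be the least eigenvalue of $\mathbf R$, with eigenvector $u^0>0$. Choose a nonzero $x\in\ker\mathbf A$ with $q^*x=0$. Then $x^*\mathbf Rx=0$. If $\lambda\ge0$, then $x$ is a multiple of $u^0$, which is impossible since $q^*u^0\ne0$. Hence $\lambda<0$.

By (16), $|\omega(u^0)|>\pi/2$. Conjugating $p$ and $q$ preserves the hypotheses and the nullity, and it changes $\omega$ to $-\omega$ after renormalizing as in Step 1. We may therefore assume that $\omega(u^0)>\pi/2$.

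For every nonzero $u\ge0$, we claim that

$$u^T\mathbf Ru\le0\ \text{ and }\ \mathrm{Re}\{\zeta(u)\}<0\quad\Longrightarrow\quad\omega(u)>\pi/2.\tag{17}$$

Indeed, $u^T\mathbf Ru^0=\lambda u^Tu^0<0$. The quadratic form of $\mathbf R$ is thus negative on the segment from $u^0$ to $u$, except possibly at $u$. By (16), $\cos\omega<0$ on the whole segment, and (17) follows by continuity.

*Step 3: a nonnegative orthogonal basis.* Suppose that a nonzero $u\ge0$ has $u_1=0$ and $u^T\mathbf Ru\le0$. Then (16) gives $\mathrm{Re}\{\zeta(u)\}<0$, and (17) contradicts (15b). So no such $u$ exists. Since $x^T\mathbf Rx\ge|x|^T\mathbf R|x|$ for real $x$, the form $\mathbf R$ is positive definite on the subspace $x_1=0$.

Orthogonalize the standard basis vectors $e_n,\dots,e_1$, in this order, with respect to $\mathbf R$:

$$m_l=e_l-\sum_{j>l}\frac{e_l^T\mathbf Rm_j}{m_j^T\mathbf Rm_j}\,m_j.$$

The denominators are positive. By induction, the numerators are negative, and $m_l$ is positive on the indices $l,\dots,n$ and zero elsewhere. Since $\lambda<0$, we must have $m_1^T\mathbf Rm_1<0$. After positive rescaling, the invertible matrix $\mathbf M$ with rows $m_l^T$ satisfies

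$$\mathbf{MRM}^T=\mathbf J=\mathrm{diag}(-1,1,\dots,1).$$

*Step 4: the contradiction.* Put $\tilde p=\mathbf Mp$ and $\tilde q=\mathbf Mq$. The kernel of

$$\mathbf{MAM}^T=\mathbf J-\tilde p\tilde q^*-\tilde q\tilde p^*$$

lies in the span of $\mathbf J\tilde p$ and $\mathbf J\tilde q$. It has dimension at least 2, so these two vectors are independent and both belong to it. Substituting them gives

$$\tilde p^*\mathbf J\tilde p=\tilde q^*\mathbf J\tilde q=0,\qquad\tilde p^*\mathbf J\tilde q=1.$$

Note that $\tilde p_l^*\tilde q_l=\zeta(m_l)$. The first two equalities and the Cauchy–Schwarz inequality yield $\sum_{l\ge2}|\zeta(m_l)|\le|\zeta(m_1)|$. The imaginary part of the third equality, together with (15a) and (15b), yields

$$\mathrm{Im}\{\zeta(m_1)\}=\sum_{l\ge2}\mathrm{Im}\{\zeta(m_l)\}\le\cos\eta\sum_{l\ge2}|\zeta(m_l)|\le|\zeta(m_1)|\cos\eta.\tag{18}$$

On the other hand, (16) and (17) give $\zeta(m_1)\ne0$ and $\omega(m_1)>\pi/2$. Then $\eta>0$ by (15a), and $\omega(m_1)<\pi/2+\eta$ by (15c). Hence $\sin\omega(m_1)>\cos\eta$, which contradicts (18). □

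*Proof of Theorem 1(a):* Assume first that the network is a single block. For $\varepsilon>0$, let $\mathbf X^\varepsilon$ minimize

$$\begin{aligned}F_\varepsilon(\mathbf X)={}&\varepsilon\sum_{(l,m)\in\mathcal L}D_{lm}(\mathbf X)+\sum_{(l,m)\in\mathcal L}\max\{D_{lm}(\mathbf X)-D_{lm}(\mathbf W),0\}^2\\&+\sum_{k\in\mathcal N}\mathrm{dist}\big(S_k(\mathbf W)-S_k(\mathbf X),\mathcal K_k\big)^2\end{aligned}$$

over the compact convex set of matrices $\mathbf X\succeq0$ with the same diagonal as $\mathbf W$. Since $F_\varepsilon$ is continuously differentiable, $\mathbf X^\varepsilon$ also minimizes its linearization over this set. Up to a constant, the linearization is

$$\mathrm{trace}\{\mathbf{CX}\}=\sum_{(l,m)\in\mathcal L}\psi_{lm}D_{lm}(\mathbf X)+\sum_{k\in\mathcal N}\mathrm{Re}\{c_k^*S_k(\mathbf X)\},\tag{19}$$

with $\mathbf C$ Hermitian and $\psi_{lm}\ge\varepsilon$. Here $c_k=2(\Pi_kz_k-z_k)$, where $z_k=S_k(\mathbf W)-S_k(\mathbf X^\varepsilon)$ and $\Pi_k$ is the projection onto $\mathcal K_k$. Thus $c_k$ belongs to the dual cone of $\mathcal K_k$, which means that

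$$\mathrm{Re}\{c_ky_{kl}\}\ge0,\qquad l\ne k.$$

The feasible set contains a positive definite diagonal matrix, so Slater's condition holds. By SDP duality, there is a real diagonal matrix $\boldsymbol\Lambda$ such that

$$\mathbf A=\mathbf C+\boldsymbol\Lambda\succeq0,\qquad\mathbf{AX}^\varepsilon=0.$$

Put $p_k=c_kw_k/2$ and $q_k=w_k^*$. Evaluating (19) at $\mathbf X=xx^*$ and using (2) shows that $\mathbf A=\mathbf R-pq^*-qp^*$, where $\mathbf R$ is real symmetric with $R_{lm}=-\psi_{lm}<0$ for $l\ne m$. For such $l$ and $m$,

$$\mathrm{Re}\{p_lq_m^*\}=\tfrac12\mathrm{Re}\{c_ly_{lm}\}\ge0.$$

If there is a third bus $j$, then also

$$\mathrm{Re}\{q_lq_m^*\}=\mathrm{Re}\{y_{lj}^*y_{mj}\}/|w_j|^2\ge0,$$

because all admittances lie in one quadrant. Lemma 2 now shows that $\mathbf X^\varepsilon$ has rank 1.

All terms of $F_\varepsilon$ are nonnegative, and $F_\varepsilon(\mathbf X^\varepsilon)\le F_\varepsilon(\mathbf W)\to0$ as $\varepsilon\to0$. Any limit point of $\mathbf X^\varepsilon$ is therefore a matrix $\mathbf{VV}^*$ satisfying (3).

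For a general network, apply this result to the principal submatrix of $\mathbf W$ on each block, and join the resulting vectors as in [1]. Their magnitudes agree at shared buses, and the blocks are attached to one another in a tree pattern. Each block vector can thus be multiplied by a unit number so that all shared voltages agree. These rotations change no line flow and no value $|V_l-V_m|$. Finally, $S_k(\mathbf W)-S_k(\mathbf{VV}^*)$ is the sum of the contributions of the blocks containing $k$, each of which lies in $\mathcal K_k$. □

*Proof of Lemma 1:* Since $\mathbf W\succeq0$, there are complex unit vectors $u_0,\dots,u_r$ with

$$\langle u_i,u_j\rangle=\frac{W_{k_ik_j}}{v_{k_i}v_{k_j}},$$

where the inner product is linear in its first argument. The function $\arccos\mathrm{Re}\langle\cdot,\cdot\rangle$ is the spherical distance on the unit sphere.

Take numbers $\tau_1,\dots,\tau_r$ with sum $\pi$, and multiply $u_j$ by $e^{\mathrm i(\tau_1+\dots+\tau_j)}$. The rotated sequence runs from $u_0$ to $-u_r$, and these endpoints are at distance $\pi-\alpha$. The triangle inequality gives

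$$\pi-\alpha\le\sum_{j=1}^rh_j,\qquad h_j=\arccos(\cos\tau_j\cos\alpha_j+\sin\tau_j\sin\phi_j).\tag{20}$$

*Part (a).* A step with $\alpha_j=0$ has $u_{j-1}=u_j$ and can be discarded. The case $L=0$ is trivial. Otherwise, choose $\tau_j=\pi\alpha_j/L\in[\alpha_j,\pi]$. We claim that

$$h_j^2\le(\tau_j-\phi_j)^2+\alpha_j^2-\phi_j^2.\tag{21}$$

Write $\tau=\tau_j$ and $\phi=\phi_j$. If $\tau\ge\pi/2$, then $\cos\tau\cos\alpha_j\ge\cos\tau\cos\phi$. Hence $h_j\le\tau-\phi$, and (21) follows.

If $\tau<\pi/2$, define

$$H(a)=\arccos(\cos\tau\cos a+\sin\tau\sin\phi),\qquad|\phi|\le a\le\alpha_j.$$

Then $H(|\phi|)=\tau-\phi$, and $0<H(a)\le\tau+a<\pi$ for $a>|\phi|$. Since $x/\sin x$ increases on $(0,\pi)$,

$$HH'=\frac H{\sin H}\cos\tau\sin a\le\frac{(\tau+a)\tan a}{\tan\tau+\tan a}\le a.$$

The last step uses $a\le\tau$ and the monotonicity of $(\tan x)/x$. Integrating from $|\phi|$ to $\alpha_j$ proves (21).

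Now (20), the Cauchy–Schwarz inequality and (21) give

$$(\pi-\alpha)^2\le\pi\sum_j\frac{h_j^2}{\tau_j}\le\pi\sum_j\Big(\tau_j-2\phi_j+\frac{\alpha_j^2}{\tau_j}\Big)=\pi^2-2\pi\Phi+L^2.$$

Rearranging proves Part (a).

*Part (b).* Take every $\tau_j$ equal to $\tau=\pi/r\le\pi/2$. For $|\phi|\le\delta$, put

$$t=\sin\tau,\qquad s=\sin\phi,\qquad x=\cos\tau\cos\delta+ts,\qquad h(\phi)=\arccos x.$$

Since $\alpha_j\le\delta$, we have $h_j\le h(\phi_j)$.

We claim that $h$ is concave. For $|\phi|<\delta$, we have $|x|<1$ and

$$h''(\phi)=\frac{t\,\big[s(1-x^2)-tx(1-s^2)\big]}{(1-x^2)^{3/2}}.$$

The bracket is nonpositive in each of the following cases:

i) If $s\le0\le x$, this is immediate.

ii) If $s\le0$ and $x<0$, then $ts\le x$, so $|x|\le|s|$. Hence $|s|(1-x^2)\ge t|x|(1-s^2)$.

iii) If $s>0$, then $\delta\le\tau$ gives $x\ge1-t(t-s)\ge s$. Hence $1-x\le t(1-s)$ and $s(1+x)\le x(1+s)$. Multiplying these two inequalities gives the claim.

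By (20) and Jensen's inequality, $(\pi-\alpha)/r\le h(\Phi/r)$. Therefore

$$\cos\frac\pi r\cos\delta+\sin\frac\pi r\sin\frac\Phi r\le\cos\frac{\pi-\alpha}r.$$

Comparing with (9) yields $\Phi\le\Gamma_r(\alpha,\delta)$. □
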